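# Learning the Trend or Learning the Map: A Phase Transition for Deep Spatial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep neural network fitted to spatial covariates and tuned by cross-validation is meant to estimate the effect of those covariates. We determine when it does. Let $d$ covariate fields of Matérn smoothness $\nu$ be observed at $n$ grid sites in an $m$-dimensional region of volume $n^a$. There is a sharp transition at $a_c=(1-m/(\nu d))_+$. Above it, the network tuned by random $K$-fold cross-validation is consistent for the trend, and no learning algorithm can predict the spatial error from held-out covariates. Below it, the same network decodes the location from the covariates and converges to the trend plus the spatial error. Its cross-validation error then tends to the nugget variance, even if every covariate is irrelevant. We also prove an oracle inequality that improves the existing bound for this estimator by a power of $n$. For $\nu\le1$ we give matching lower bounds, which reveal an intermediate phase where random cross-validation is consistent but polynomially suboptimal. Cross-validation with spatial buffers attains the optimized oracle bound on both sides of the transition.

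## 1 Introduction

Remote sensing now supplies many covariates on fine grids, and flexible regression methods are routinely used to relate them to a spatial response. A small cross-validation error is then taken as evidence that the covariates explain the response. This paper determines when a deep neural network (DNN) used in this way estimates the covariate effect, and when it reproduces the map instead.

For independent data, sparse ReLU networks attain nearly minimax rates over compositions of smooth functions (Schmidt-Hieber, 2020). Li, Zhu, Ives, Radeloff and Wang (2023) brought this theory to spatial data. They estimate the trend by a least squares network whose only inputs are the covariates, and they tune it by five-fold cross-validation. Their risk bound concerns a fixed architecture, and on a dense grid it replaces the sample size by the volume of the region. Later theory for networks assumes a bounded covariance spectrum (Zhan and Datta, 2025) or mixing at a fixed rate (Kohler et al., 2026), and so excludes increasingly dense sampling. Yang (2001) allows strongly dependent errors but takes independent covariates. Datta and Stein (2025) and Huang (2026) study whether covariate effects can be identified on a fixed domain.

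There is empirical evidence that dependence in the covariates matters. Fourcade et al. (2018) predicted species distributions from paintings laid over a map, and Behrens and Viscarra Rossel (2020) obtained accurate soil maps from meaningless spatial predictors. Whether to use random or spatial folds remains disputed (Roberts et al., 2017; Wadoux et al., 2021).

Several parts of this question have a theory. When the regressor is the location itself, cross-validation is known to undersmooth under positively correlated errors (Opsomer et al., 2001). Rabinowicz and Rosset (2022) give a criterion for unbiasedness of cross-validation and a correction for linear predictors. Burt et al. (2024) study validation at prescribed sites, and Young (2026) gives bounds based on an effective sample size. Closest in spirit is the preprint arXiv:2612.07170, which shows for a field with block dependence that random folds misjudge a memorizing interpolator. To our knowledge, these results do not determine when covariate fields reveal the location, or what a tuned network then estimates.

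We answer both questions in the model of Li et al. (2023), with random fields as covariates. There are four results.

1. We obtain the cost of spatial dependence for a network of a given size, with a matching lower bound for rough covariates.
2. We bound the amount of spatial error that any algorithm can recover from held-out covariates.
3. Our main theorem locates a sharp transition between estimating the trend and estimating the hidden spatial process. It holds for every smoothness, every number of covariates and every spatial dimension.
4. We show that buffered folds remove the failure.

Section 2 describes the model and the estimator. Section 3 gives the tuning procedures and the theorems. Section 4 works through an example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Estimator

### 2.1 Model Setup

We observe
$$
y(s)=f_0(x(s))+e_1(s)+e_2(s) \tag{1}
$$
at the sites $\{s_1,\dots,s_n\}=\delta\{0,\dots,n^{1/m}-1\}^m$, where $n^{1/m}$ is an integer. The region has volume $V=n^a$ for a fixed $a\in[0,1]$, so the spacing is $\delta=(V/n)^{1/m}$. The cases $a=0$ and $a=1$ are the fixed and the expanding domain. The fields $x$, $e_1$ and $e_2$ are independent. We call $f_0(x(s))$ the trend and $y^*(s)=f_0(x(s))+e_1(s)$ the hidden process.

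**Assumption 1.** The function $f_0:[0,1]^d\to\mathbb R$ is a composition $g_{L_*}\circ\dots\circ g_0$ of maps between bounded cubes. Each coordinate of $g_i$ is $\beta_i$-Hölder smooth and depends on at most $\tilde r_i$ variables.

We write $\alpha=\min_i\tilde r_i^{-1}\beta_i\prod_{l>i}(\beta_l\wedge1)$. This is the ratio $\beta^*/r^*$ of intrinsic smoothness to intrinsic dimension in Li et al. (2023).

**Assumption 2.** The covariates are $x(s)=\Psi(z(s))$, where $\Psi$ is a $C^\infty$ diffeomorphism from $\mathbb R^d$ onto an open subset of $(0,1)^d$. The coordinates of $z$ are independent centered stationary Gaussian fields on $\mathbb R^m$ with unit variance. Their common correlation function $\rho$ and spectral density $\hat\rho$ satisfy, for some $\nu>0$,
$$
|\rho(h)|\le Ce^{-c|h|},\qquad \hat\rho(\lambda)\asymp(1+|\lambda|)^{-2\nu-m}.
$$

**Assumption 3.** The field $e_1$ is centered, stationary and Gaussian with continuous paths. Its covariance satisfies $\gamma(0)>0$ and $0\le\gamma(h)\le Ce^{-c|h|}$. The $e_2(s_i)$ are independent $N(0,\sigma^2)$ with $\sigma^2>0$.

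All Matérn fields meet these conditions. The map $\Psi$ allows non-Gaussian margins and correlation between covariates. The estimators below do not use $\Psi$, $\rho$ or $\gamma$.

The results are expressed through
$$
\kappa=\max\Big\{1,\frac{\nu d}{m}\Big\},\qquad a_c=1-\frac1\kappa,\qquad a_*=1-\frac1{\kappa(2\alpha+1)}
$$
and the rates
$$
\phi_n=n^{-\frac{2\alpha}{2\alpha+1}},\qquad \Lambda_N=\frac{N^{a_c}}{V},\qquad \omega_n=\frac{n^{\kappa-1}}{V^\kappa}=n^{-\kappa(a-a_c)}.
$$
Here $\phi_n$ is the usual rate for independent data. We write $u_n\preceq v_n$ if $u_n\le C(\log n)^Cv_n$ for all large $n$, and $u_n\approx v_n$ if this holds in both directions.

### 2.2 Deep Neural Network (DNN) Estimator

Let $\mathcal F(L,\boldsymbol p,\tau,F)$ be the class of ReLU networks with $L$ hidden layers, widths $\boldsymbol p$, at most $\tau$ nonzero parameters, all parameters in $[-1,1]$, and supremum norm at most $F$. We use the architecture of Schmidt-Hieber (2020) and Li et al. (2023), indexed by a size $1\le N\le n$:
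$$
\mathcal F_N=\mathcal F\big(L,(d,AN,\dots,AN,1),ANL,\log n\big),\qquad L=\lceil A\log n\rceil .
$$
The integer $A$ is any sufficiently large constant, depending on the model. These classes increase with $N$.

We identify a function $f$ with the vector $(f(x(s_i)))_{i\le n}$. For a set $I$ of sites put
$$
\langle u,v\rangle_I=\frac1n\sum_{i\in I}u_iv_i,\qquad \|u\|_I^2=\langle u,u\rangle_I .
$$
The subscript $n$ denotes the set of all sites. The least squares network $\hat f_N$ is any measurable minimizer of $\|y-f\|_n^2$ over $\mathcal F_N$. Following Li et al. (2023), the risk and the optimization error of an estimator $\hat f\in\mathcal F_N$ are
$$
R_n(\hat f,f_0)=E\|\hat f-f_0\|_n^2,\qquad \Delta_n(\hat f)=E\big[\|y-\hat f\|_n^2-\|y-\hat f_N\|_n^2\big].
$$

## 3 Computation and Theoretical Results

### 3.1 Computational Aspects

Fix $K\ge2$ and partition the sites into folds $I_1,\dots,I_K$. Let $\hat f^{(k)}_N$ be the least squares network computed from a training set $I_k'$ disjoint from $I_k$. We consider two schemes.

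* **Random folds.** The sites receive independent uniform labels in $\{1,\dots,K\}$, and $I_k'$ is the complement of $I_k$.
* **Buffered folds.** The sets $I_k$ and $I_k'$ are deterministic, their distance is at least $(\log n)^2$, and $|I_k'|\ge cn$. For $a>0$, one can take $K$ equal slabs as folds. This is the spatial form of the blocking of Burman et al. (1994).

The cross-validation error and the out-of-fold risk for the trend are
$$
\mathrm{CV}(N)=\sum_{k=1}^K\|y-\hat f_N^{(k)}\|_{I_k}^2,\qquad R^{\rm out}(N)=E\sum_{k=1}^K\|\hat f_N^{(k)}-f_0\|_{I_k}^2 . \tag{2}
$$
For a random size, the expectation in (2) includes its randomness.

The candidate sizes are $1,2,4,\dots,\bar N$, where $\bar N$ is the largest power of two not exceeding $n\exp(-\sqrt{\log n})$. Thus every candidate has $o(n)$ parameters. Let $\hat N$ minimize $\mathrm{CV}$, and let $\hat f_{\rm cv}=\hat f_{\hat N}$ be the network refitted to all the data.

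### 3.2 Theoretical Results

Assumptions 1–3 are in force throughout. We begin with networks of a given size.

**Theorem 1.** *(a) For every $N\le n$ and every estimator $\hat f\in\mathcal F_N$,*
$$
R_n(\hat f,f_0)\preceq N^{-2\alpha}+\frac Nn+\Lambda_N+\Delta_n(\hat f).
$$

*(b) Suppose that $\nu\le1$, $\kappa>1$ and $N=\lceil n^\vartheta\rceil$, where*
$$
\frac a{2\alpha+a_c}<\vartheta<\min\Big\{\kappa(1-a),\frac a{a_c}\Big\}.
$$
*Then $R_n(\hat f_N,f_0)\approx\Lambda_N$.*

The range in (b) is the one in which $\Lambda_N$ tends to zero and polynomially dominates the other terms. Minimizing the first three terms in (a) over $N$ gives
$$
\varsigma_n=\phi_n+V^{-\frac{2\alpha}{2\alpha+a_c}} .
$$

For comparison, let $\Gamma_n=[\gamma(s_i-s_{i'})]$. Up to logarithms, the stochastic term in Theorem 2 of Li et al. (2023) is $N(\operatorname{tr}\Gamma_n^2+n)/n^2\asymp N/V$. It leads to the rate $V^{-2\alpha/(2\alpha+1)}$. The rate $\varsigma_n$ is polynomially faster for all $0<a<1$, and it has the order of $\phi_n$ once $a\ge a_*$. Part (b) also shows that the ambient dimension enters the exponent of the risk, since $a_c$ counts covariates on which $f_0$ does not depend.

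The next theorem is not restricted to neural networks.

**Theorem 2.** *Let the folds be independent of the data. For $j\le J\le n$, let $\hat f_j^{(k)}:[0,1]^d\to[-\log n,\log n]$ be produced by any algorithm from the data outside $I_k$. The algorithm may also use the coordinates of all sites and the entire field $e_1$. Define $\mathrm{CV}(j)$ and $R^{\rm out}(j)$ as in (2). For every random index $\hat\jmath$,*
$$
\big|E\,\mathrm{CV}(\hat\jmath)-\gamma(0)-\sigma^2-R^{\rm out}(\hat\jmath)\big|\preceq\sqrt{\omega_nR^{\rm out}(\hat\jmath)}+\frac1n . \tag{3}
$$
*If $\hat\jmath$ minimizes $\mathrm{CV}$, then $R^{\rm out}(\hat\jmath)\preceq\min_jR^{\rm out}(j)+\omega_n$.*

By (3), no such method reduces the expected cross-validation error below $\gamma(0)+\sigma^2$ by more than $\omega_n$, up to logarithms. The quantity $\omega_n$ tends to zero exactly when $a>a_c$. Our main result shows that this boundary is sharp, and that the ordinary least squares network attains it.

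**Theorem 3.** *Let the network be tuned with random folds.*

*(a) If $a>a_c$, then*
$$
R_n(\hat f_{\rm cv},f_0)\to0,\qquad E\,\mathrm{CV}(\hat N)\to\gamma(0)+\sigma^2,\qquad R^{\rm out}(\hat N)\preceq\phi_n+\omega_n .
$$

*(b) If $a<a_c$, then $E\|\hat f_{\rm cv}-y^*\|_n^2\to0$. Moreover,*
$$
R_n(\hat f_{\rm cv},f_0)\to\gamma(0),\qquad E\,\mathrm{CV}(\hat N)\to\sigma^2,\qquad R^{\rm out}(\hat N)\to\gamma(0).
$$

*(c) If $\nu\le1$, $\kappa>1$ and $a_c<a<a_*$, then $R^{\rm out}(\hat N)\approx\omega_n$.*

Parts (b) and (c) hold for each fixed $f_0$, including $f_0=0$. In that case the covariates are independent of the response. Yet below the transition, a network that never sees a coordinate attains the limiting prediction error $\sigma^2$, which kriging with the true covariance cannot improve.

The threshold has a simple interpretation. The training data determine the covariates at a held-out site to within about $\delta^\nu$. The resulting balls in covariate space have total volume about $n\delta^{\nu d}$, which equals $1/\omega_n$ when $\kappa>1$. If this volume is small, a covariate value identifies its location. If it is large, the value is compatible with many distant locations, whose spatial errors average out.

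**Theorem 4.** *Let $a>0$ and let the network be tuned with buffered folds. Then $R^{\rm out}(\hat N)\preceq\varsigma_n$ and $E\,\mathrm{CV}(\hat N)\to\gamma(0)+\sigma^2$.*

For $\kappa>1$, the out-of-fold risks compare as follows.

| Volume $V=n^a$ | Random folds | Buffered folds |
|---|---|---|
| $0<a<a_c$ | tends to $\gamma(0)$ | $\preceq V^{-2\alpha/(2\alpha+a_c)}$ |
| $a_c<a<a_*$ | $\preceq\omega_n$, and $\approx\omega_n$ if $\nu\le1$ | $\preceq V^{-2\alpha/(2\alpha+a_c)}$ |
| $a_*\le a\le1$ | $\preceq\phi_n$ | $\preceq\phi_n$ |

In the middle row the buffered rate is polynomially smaller than $\omega_n$. If $\nu d\le m$, both schemes attain $\phi_n+1/V$ for every $a>0$.

Theorems 1(a), 2, 3(a) and 4 use only the measurability of $\Psi$. They therefore also cover categorical covariates derived from the latent fields.

## 4 Example

Take a planar region and exponential correlations, so that $m=2$ and $\nu=1/2$. With at most four covariates, random cross-validation is consistent for every $a>0$. With six covariates, $\kappa=3/2$ and the transition occurs at $V=n^{1/3}$. With twenty it occurs at $V=n^{4/5}$. Appending irrelevant covariate layers can thus make a consistent procedure inconsistent while lowering its cross-validation error.

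Now let $d=6$, $\alpha=1$ and $V=n^{1/2}$. Up to logarithms, the bound of Li et al. (2023) for the best size is $n^{-1/3}$. Theorem 1 improves it to $n^{-3/7}$, and buffered folds attain this rate out of fold. The out-of-fold risk with random folds has exact order $n^{-1/4}$.

Smoothness acts in the same way as the number of covariates. On a fixed planar domain, a single covariate with $\nu>2$ already places the network in the regime of Theorem 3(b).

## 5 Conclusion

Whether a cross-validated network estimates the trend or the hidden process is decided by comparing the volume of the region with $n^{1-m/(\nu d)}$. Below this threshold the network interpolates the sampled map well, and random folds correctly report that. Their small error is then no evidence of a covariate effect. Buffered folds target the trend on both sides of the threshold.

Some questions remain open. We do not treat $a=a_c$, and for $\nu>1$ we obtain the exact threshold but only an upper bound on the intermediate rate. For $\nu>1$ the proof of Theorem 3(b) uses the regular spacing of the sites, so irregular designs may have a different threshold. Finally, the network results other than Theorem 1(a) concern global minimizers, and we do not show that gradient methods find them.

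## 6 Appendix

### 6.1 Notation and Definition

Put $\ell=\log n$, $x_i=x(s_i)$, $z_i=z(s_i)$ and $\epsilon_i=e_1(s_i)+e_2(s_i)$. Let $\Sigma=\Gamma_n+\sigma^2\mathrm{Id}$ and $U_N=N/n+\Lambda_N$. The norm $\|\cdot\|_P$ is the $L^2$ norm under the law of $x(s)$, and $[t]_u^v$ is $t$ clipped to $[u,v]$. Throughout, $n$ is large. We often use that a ball of radius $t\ge\delta$ contains at most $Cnt^m/V$ sites.

For $g=f-f_0$, define the gain
$$
G_I(g)=2\langle\epsilon,g\rangle_I-\|g\|_I^2=\|\epsilon\|_I^2-\|y-f\|_I^2 .
$$

Let $\mathcal E$ be the event that $|e_1(s_i)|+|e_2(s_i)|\le\ell$ for all $i$. The probability of its complement decays faster than every power of $n$. Inserting or removing $1_{\mathcal E}$ therefore changes each expectation below by $O(1/n)$.

A network has *size $O(N)$* if it has depth $O(\ell)$, width $O(N)$ and $O(N\ell)$ nonzero parameters, all in $[-1,1]$. If it is bounded by $\ell$, it belongs to $\mathcal F_N$ for large $A$. We use three standard facts.

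**(N1)** The class $\mathcal F_N$ has an $n^{-2\kappa}$-net in the supremum norm with log-cardinality at most $CN\ell^3$ (Schmidt-Hieber, 2020, Lemma 5).

**(N2)** For $N\le n$ there is a deterministic network $\tilde f_N$ of size $O(N)$ with $\|\tilde f_N-f_0\|_\infty\le CN^{-\alpha}$ (Schmidt-Hieber, 2020, Theorem 5 and Lemma 3; Li et al., 2023, Lemma 2).

**(N3)** An affine function of boundedly many variables, with coefficients bounded by a fixed power of $n$, has size $O(1)$, by repeated doubling. A polynomial on $[0,1]$ of bounded degree with such coefficients can be approximated within any fixed power of $1/n$ in size $O(1)$ (Yarotsky, 2017; Schmidt-Hieber, 2020, Lemma A.2). Boundedly many compositions, maxima and minima preserve size $O(1)$. The sum or the maximum of $N\le n$ networks of size $O(1)$ has size $O(N)$.

### 6.2 Proof of Theorem 1

The first lemma splits off the fine scales of the covariates. It is a one-step version of a finite range decomposition (Brydges et al., 2004).

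**Lemma 1.** *For $r\in(0,1]$, the field $z$ can be realized as a sum $z^c+z^f$ of independent fields, each with independent and identically distributed centered stationary Gaussian coordinates. The coordinates of $z^f$ have variance $v=c_1r^{2\nu}$ and zero covariance at distances $|h|\ge r$. The covariance $\rho_r$ of the coordinates of $z^c$ satisfies*
$$
|\rho_r(h)|\le Ce^{-c|h|},\qquad 1-|\rho_r(h)|\ge c\,\big(r+(|h|\wedge1)\big)^{2\nu}.
$$
*Also $1-|\rho(h)|\ge c(|h|\wedge1)^{2\nu}$. If $\nu\le1$, then $1-\rho(h)\le C|h|^{2\nu}\log(e/|h|)$ for $0<|h|\le1$.*

*Proof.* We have $1-\rho(h)=\int(1-\cos\lambda^\top h)\hat\rho(\lambda)\,d\lambda$. The upper bound follows from $1-\cos t\le\min(2,t^2)$. For $|h|\le1$, restricting the integral to $1\le|\lambda||h|\le2$ gives $1-\rho(h)\ge c|h|^{2\nu}$. Moreover, $\rho$ is continuous, vanishes at infinity, and has $|\rho(h)|<1$ for $h\ne0$. This proves the claims about $\rho$.

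Let $\theta$ be a smooth correlation function that vanishes for $|h|\ge1$. The covariance $c_1r^{2\nu}\theta(h/r)$ has spectral density at most
$$
Cc_1r^{2\nu+m}(1+r|\lambda|)^{-2\nu-m}\le Cc_1(1+|\lambda|)^{-2\nu-m}.
$$
For small $c_1$ this is at most $\hat\rho/2$. Assign this covariance to $z^f$ and the remainder to $z^c$. The decay of $\rho_r$ is immediate. Since $z^c$ has spectral density at least $\hat\rho/2$, we have $1\pm\rho_r(h)\ge v+(1\pm\rho(h))/2$. ∎

In particular, for every compact $Q\subset\Psi(\mathbb R^d)$ and $i\ne i'$,
$$
\text{the density of }(x_i,x_{i'})\text{ on }Q\times Q\text{ is at most }C_Q(|s_i-s_{i'}|\wedge1)^{-\nu d}. \tag{4}
$$

The next lemma uses the coloring argument of Janson (2004).

**Lemma 2.** *Let $\mathcal G$ be a $\sigma$-field and let $|\xi_{ij}|\le B$ for $i\in I$ and $j\le J$. Suppose that $I$ splits into $n_0$ classes such that, for each $j$, the $\xi_{ij}$ within a class are independent given $\mathcal G$. Put*
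$$
Z_j=\frac1n\sum_{i\in I}\big(\xi_{ij}-E[\xi_{ij}|\mathcal G]\big),\qquad v_j=\frac1n\sum_{i\in I}E[\xi_{ij}^2|\mathcal G],\qquad \chi_0=\frac{n_0\log(2J)}n .
$$
*Then, for every random index $\hat\jmath$,*
$$
E|Z_{\hat\jmath}|\le2\sqrt{\chi_0Ev_{\hat\jmath}}+4B\chi_0, \tag{5}
$$
$$
Ev_{\hat\jmath}\le\frac2nE\sum_{i\in I}\xi_{i\hat\jmath}^2+4B^2\chi_0 . \tag{6}
$$

*Proof.* Let $0<t\le1/(2B)$. Use $e^u\le1+u+u^2$ for $|u|\le1$, independence within classes, and Hölder's inequality across classes. This gives
$$
E[\exp(\pm tnZ_j/n_0)\,|\,\mathcal G]\le\exp(t^2nv_j/n_0).
$$
Hence $E\exp\{(tn/n_0)\max_j(|Z_j|-tv_j)\}\le2J$. By Jensen's inequality,
$$
E|Z_{\hat\jmath}|\le tEv_{\hat\jmath}+\chi_0/t .
$$
Optimizing over $t$ gives (5). Applying the last display to the variables $\xi_{ij}^2$, with $t=1/(2B^2)$, gives (6). ∎

The key lemma separates the part of the error that is a function of the covariates from a remainder that concentrates. Its second moment calculation is of the kind used for occupation densities (Geman and Horowitz, 1980) and for density estimation from rough paths (Castellana and Leadbetter, 1986; Blanke and Bosq, 2000).

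**Lemma 3.** *Let $I$ be deterministic, let $\delta\le r\le1$, and split $z$ as in Lemma 1. Let $\mathcal G\supset\sigma(z^c,e_1,e_2)$ be independent of $(z_i^f)_{i\in I}$. Let $g_1,\dots,g_J$ be $\mathcal G$-measurable random functions bounded by $2\ell$. For any random index $\hat\jmath$, put*
$$
R=E\|g_{\hat\jmath}\|_I^2,\qquad \omega(r)=\frac{r^{-m(\kappa-1)}}V,\qquad \chi=\frac{r^m\log(2J)}V .
$$
*Then, uniformly in $I$, $r$ and $J$,*
$$
E|\langle\epsilon,g_{\hat\jmath}\rangle_I|\preceq\sqrt{R\,(\omega(r)+\chi)}+\chi,\qquad \frac{|I|}nE\|g_{\hat\jmath}\|_P^2\preceq R+\omega(r)+\chi . \tag{7}
$$

*Proof.* We may assume that $I$ is nonempty. For $i\in I$, the conditional density $p_i$ of $z_i$ given $\mathcal G$ is that of $N(z_i^c,v\,\mathrm{Id})$. With $\varphi$ the standard normal density on $\mathbb R^d$, define
$$
p=\frac1n\sum_{i\in I}p_i,\qquad q=\frac1n\sum_{i\in I}\epsilon_ip_i,\qquad \mu=\frac qp,\qquad \bar p=Ep=\frac{|I|}n\varphi .
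$$

*Step 1: the function $\mu$ is small.* For all $i,i'$, including $i=i'$, Gaussian convolution gives $E[p_i(u)p_{i'}(u)]=\varphi(u)\Pi(u,\rho_r(s_i-s_{i'}))$, where
$$
\Pi(u,t)=\{2\pi(1-t^2)\}^{-d/2}\exp\Big(-\frac{1-t}{1+t}\,\frac{|u|^2}2\Big).
$$
We have $\Pi(u,0)=\varphi(u)$ and, uniformly in $u$,
$$
\Pi(u,t)\le(1-|t|)^{-d/2},\qquad |\Pi(u,t)-\Pi(u,0)|\le C|t|(1-|t|)^{-d/2}.
$$
For the second bound, note that $\partial_t\Pi$ is bounded when $|t|\le1/2$. Lemma 1 and the independence of $\epsilon$ and $z^c$ now give
$$
\frac{Eq(u)^2+\operatorname{Var}p(u)}{\bar p(u)}\le\max_i\frac Cn\sum_{i'}\frac{e^{-c|s_i-s_{i'}|}}{\big(r+(|s_i-s_{i'}|\wedge1)\big)^{\nu d}}\le C\ell\,\omega(r). \tag{8}
$$
Indeed, distances below $r$ contribute $Cr^{m-\nu d}/V$, each dyadic shell of radius $t\in[r,1]$ contributes $Ct^{m-\nu d}/V$, and distances above one contribute $C/V$.

Since the entries of $\Sigma$ are bounded, $E[q^2|z^c]\le Cp^2$. At each $u$, splitting according to whether $p\ge\bar p/2$ and using Chebyshev's inequality gives
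$$
E\frac{q^2}p\le\frac{2Eq^2}{\bar p}+C\bar p\,P(p<\bar p/2),\qquad \bar p\,P(p<\bar p/2)\le\frac{4\operatorname{Var}p}{\bar p}.
$$
Both left sides are also at most $C\varphi(u)$. Integrate, using (8) for $|u|\le\ell$ and the Gaussian bound elsewhere. As $\omega(r)\ge1/n$, we obtain
$$
E\|\mu(z)\|_I^2=E\int\frac{q^2}p\preceq\omega(r),\qquad E\int\bar p\,1\{p<\bar p/2\}\preceq\omega(r). \tag{9}
$$

*Step 2: the remainder concentrates.* Color the sites by their grid coordinates modulo $\lceil r/\delta\rceil$. There are $n_0\le2^mnr^m/V$ colors, and the $z_i$ of one color are independent given $\mathcal G$. Put
$$
\xi_{ij}=1_{\mathcal E}\,(\epsilon_i-\mu(z_i))\,g_j(x_i).
$$
Since $|\mu|\le\max_i|\epsilon_i|$, we have $|\xi_{ij}|\le2\ell|g_j(x_i)|\le4\ell^2$. By the definition of $\mu$,
$$
\frac1n\sum_{i\in I}E[\xi_{ij}|\mathcal G]=1_{\mathcal E}\int(g_j\circ\Psi)(q-\mu p)=0 .
$$
Thus (5) and (6) give $E|\langle\epsilon-\mu(z),g_{\hat\jmath}\rangle_I|\preceq\sqrt{R\chi}+\chi$. By (9) and the Cauchy–Schwarz inequality, $E|\langle\mu(z),g_{\hat\jmath}\rangle_I|\preceq\sqrt{R\,\omega(r)}$. This proves the first bound in (7).

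Next, (6) with $\xi_{ij}=g_j(x_i)$ gives $E\int(g_{\hat\jmath}\circ\Psi)^2p\preceq R+\chi$. The second bound in (7) follows from (9) and $\bar p\le2p+\bar p\,1\{p<\bar p/2\}$. ∎

Apply Lemma 3 to the net in (N1). It follows that (7) holds with $\chi=Nr^m/V$ for $g=f-f_0$, where $f$ is any random element of $\mathcal F_N$. The discretization error is absorbed because $\chi\ge1/n$ and $\omega(r)\le n^\kappa$. The choice $r^m=\max(N^{-1/\kappa},V/n)$ yields
$$
E|\langle\epsilon,g\rangle_I|\preceq\sqrt{U_NE\|g\|_I^2}+U_N,\qquad \frac{|I|}nE\|g\|_P^2\preceq E\|g\|_I^2+U_N . \tag{10}
$$

For the lower bounds, we construct a network that fits part of the spatial error.

**Lemma 4.** *Suppose that $\nu\le1$, $\kappa>1$, $N\le(n/V)^\kappa$ and $\Lambda_N\le1$. There is a random $f^\sharp\in\mathcal F_N$, depending only on the fields, such that*
$$
EG_n(f^\sharp-f_0)\ge c\,\ell^{-m/(2\nu)}\Lambda_N-CN^{-2\alpha}-C/n .
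$$

*Proof.* Fix a closed cube $Q\subset\Psi(\mathbb R^d)$. Cut it into $\lceil N^{1/d}\rceil^d$ cubes with centers $u_b$ and side $t\asymp N^{-1/d}$. With $0/0=0$, put
$$
\psi_b(u)=\Big[2-\frac{4|u-u_b|_\infty}t\Big]_0^1,\qquad w_b=\langle1,\psi_b\rangle_n,\qquad g=\sum_b\frac{\langle\epsilon,\psi_b\rangle_n}{w_b}\psi_b .
$$
At most one $\psi_b$ is nonzero at any point. Hence $\|g\|_\infty\le\max_i|\epsilon_i|$ and
$$
\|g\|_n^2\le\langle\epsilon,g\rangle_n=\sum_b\frac{\langle\epsilon,\psi_b\rangle_n^2}{w_b}=:W .
$$
By (N2) and (N3), $f^\sharp=\tilde f_N+1_{\mathcal E}\,g/2$ belongs to $\mathcal F_N$. It satisfies
$$
G_n(f^\sharp-f_0)\ge\tfrac12 1_{\mathcal E}W+2\langle\epsilon,\tilde f_N-f_0\rangle_n-CN^{-2\alpha}.
$$
The middle term has mean zero. It remains to bound from below
$$
EW=\frac1{n^2}\sum_{i,i'}\Sigma_{ii'}\,E\sum_b\frac{\psi_b(x_i)\psi_b(x_{i'})}{w_b}, \tag{11}
$$
in which all terms are nonnegative.

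Let $r_0=N^{-1/(\nu d)}$. Then $\delta\le r_0\le1$, $r_0^\nu\asymp t$ and $r_0^m/V=\Lambda_N/N$. Let $\mathcal B_i$ be the event that $|x_i-u_b|_\infty\le t/8$ for some $b=b(i)$. The density of $x_i$ is bounded below on $Q$, so $P(\mathcal B_i)\ge c_2>0$. By (4) and $\nu d>m$,
$$
E[1_{\mathcal B_i}w_{b(i)}]\le\frac1n\sum_{i'}\min\Big\{1,\frac C{N(|s_i-s_{i'}|\wedge1)^{\nu d}}\Big\}\le C\Big(\frac1N+\frac{r_0^m}V\Big)\le\frac CN .
$$
For a large constant $C'$, the event $\mathcal B_i\cap\{w_{b(i)}\le C'/N\}$ therefore has probability at least $c_2/2$.

Let $r_1=c_3r_0\ell^{-1/(2\nu)}$ and $|s_i-s_{i'}|\le r_1$. Lemma 1 gives $E|z_i-z_{i'}|^2\le Cc_3^{2\nu}t^2$. Since $\Psi$ is Lipschitz near $\Psi^{-1}(Q)$, a small $c_3$ ensures both
$$
P(\mathcal B_i,\ |x_i-x_{i'}|_\infty>t/8)\le c_2/4\qquad\text{and}\qquad\Sigma_{ii'}\ge\gamma(0)/2 .
$$
So with probability at least $c_2/4$, the inner sum in (11) is at least $N/C'$. Each $i$ has at least $cnr_1^m/V$ such partners $i'$, counting itself. Hence $EW\ge cNr_1^m/V\ge c\,\ell^{-m/(2\nu)}\Lambda_N$. ∎

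**Proof of Theorem 1.** (a) Put $\hat g=\hat f-f_0$. By the definition of $\Delta_n$,
$$
EG_n(\hat g)\ge EG_n(\tilde f_N-f_0)-\Delta_n(\hat f)\ge-CN^{-2\alpha}-\Delta_n(\hat f).
$$
Therefore $R_n(\hat f,f_0)\le CN^{-2\alpha}+\Delta_n(\hat f)+2E\langle\epsilon,\hat g\rangle_n$, and (10) gives the claim.

The same proof applies to the least squares fit $\hat f$ on any set $I$ independent of the fields, after conditioning on $I$. It gives
$$
E\|\hat f-f_0\|_I^2\preceq N^{-2\alpha}+U_N . \tag{12}
$$

(b) The conditions on $\vartheta$ make $\Lambda_N$, $N^{-2\alpha}/\Lambda_N$ and $N/(n\Lambda_N)$ polynomially small. The last of these implies that $N$ is polynomially smaller than $(n/V)^\kappa$. For $\hat g=\hat f_N-f_0$, Lemma 4 gives
$$
2E\langle\epsilon,\hat g\rangle_n\ge EG_n(\hat g)\ge EG_n(f^\sharp-f_0)\ge c\,\ell^{-m/(2\nu)}\Lambda_N .
$$
Use the network form of (7) with $r^m=\ell^{-M}N^{-1/\kappa}$, which is at least $V/n$. Then $\chi=\ell^{-M}\Lambda_N$ and $\omega(r)=\ell^{M(\kappa-1)}\Lambda_N$. The power of $\ell$ hidden in (7) does not depend on $M$. For a large fixed $M$, the additive term $\chi$ can therefore be absorbed, leaving $\Lambda_N\preceq\{R_n(\hat f_N,f_0)\Lambda_N\}^{1/2}$. This is the lower bound, and (a) gives the upper bound. ∎

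### 6.3 Proof of Theorem 2

Condition on the folds and apply Lemma 1 with $r=\delta$. The vectors $z_1^f,\dots,z_n^f$ are then independent. For fold $k$, let $\mathcal G$ be generated by $z^c$, $e_1$, $e_2$, $(z_i^f)_{i\notin I_k}$ and any independent randomization used by the algorithms.

The functions $g_j^{(k)}=\hat f_j^{(k)}-f_0$ are $\mathcal G$-measurable. So Lemma 3 applies on $I_k$, with $\omega(\delta)=\omega_n$ and $\chi\preceq1/n\le\omega_n$. We also have
$$
\mathrm{CV}(j)=\|\epsilon\|_n^2+\sum_k\big\{\|g_j^{(k)}\|_{I_k}^2-2\langle\epsilon,g_j^{(k)}\rangle_{I_k}\big\},\qquad E\|\epsilon\|_n^2=\gamma(0)+\sigma^2 . \tag{13}
$$
Sum (7) over $k$ and average over the folds by Jensen's inequality. This proves (3).

If $\hat\jmath$ minimizes $\mathrm{CV}$, apply (3) to both sides of $E\,\mathrm{CV}(\hat\jmath)\le E\,\mathrm{CV}(j)$ and solve the resulting quadratic inequality. ∎

### 6.4 Proof of Theorem 3

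We first compare a random fold with the full set of sites.

**Lemma 5.** *Let $I$ contain each site independently with a fixed probability $\pi\in(0,1)$, independently of the fields. Let $f$ be any random element of $\mathcal F_N$, let $g=f-f_0$, and let $w$ be either $f_0$ or $y^*$. Then*
$$
E\|f-w\|_n^2\le CE\|f-w\|_I^2+\ell^CN/n, \tag{14}
$$
$$
E|G_I(g)-\pi G_n(g)|\preceq\sqrt{E\|g\|_n^2\,N/n}+N/n . \tag{15}
$$

*Proof.* Let $f_j$ run over the net in (N1) and put $g_j=f_j-f_0$. Apply Lemma 2 on all sites, with $n_0=1$ and with $\mathcal G$ generated by the fields. For (14), use (6) with $\xi_{ij}=1_{\mathcal E}1\{i\in I\}(f_j(x_i)-w_i)$. For (15), use (5) with $\xi_{ij}=1_{\mathcal E}1\{i\in I\}g_j(x_i)(2\epsilon_i-g_j(x_i))$. ∎

The next lemma constructs a network with $o(n)$ parameters that decodes the location.

**Lemma 6.** *If $a<a_c$, then $E\inf_{f\in\mathcal F_{\bar N}}\|f-y^*\|_n^2\to0$.*

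*Proof.* Since $(1-a)\nu d>m$, we can choose a non-integer $\nu'<\nu$ with $(1-a)\nu'd>m$. Let $H$ be a power of two that grows like a small positive power of $n$, and put $\eta=\ell(H\delta)^{\nu'}$. Because $\delta=n^{-(1-a)/m}$, that power can be chosen so small that
$$
H\delta\to0,\qquad n\eta^d\to0,\qquad\text{and, if }\nu'>1,\quad(H\delta)^{\nu'\wedge2}/\delta\to0 . \tag{16}
$$

*Step 1: good runs.* Let $\iota=(1,0,\dots,0)$. Cut each grid line parallel to $\iota$ into runs of $H$ consecutive sites $s_b+l\delta\iota$, $0\le l<H$. The fraction of sites left over is at most $H/n^{1/m}\le H\delta$, which tends to zero.

Fix $M\ge1$. Call run $b$ *good* if $t\mapsto x(s_b+t\iota)$ has $C^{\nu'}[0,1]$ norm at most $M$ and, when $\nu'>1$, its first coordinate has derivative $D_b$ at zero with $|D_b|\ge1/M$.

The spectral density has finite moments of every order below $2\nu$. By Kolmogorov's criterion, the $C^{\nu'}$ norm is almost surely finite. When $\nu'>1$, we have $D_b=\nabla\Psi_1(z(s_b))^\top\partial_1z(s_b)$. This is almost surely nonzero, because $\partial_1z(s_b)$ is a nondegenerate Gaussian vector independent of $z(s_b)$. By stationarity, the probability $\pi_M$ that a run is not good depends on neither $b$ nor $n$, and $\pi_M\to0$ as $M\to\infty$.

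*Step 2: a detector for each run.* For every good run and large $n$, we construct a network $\psi_b$ of size $O(1)$, with values in $[0,1]$, such that

* (i) $\psi_b(x_i)=1$ at every site $i$ of the run;
* (ii) $\psi_b(u)>0$ implies $|u-x_i|_\infty\le3\eta$ for some site $i$ of the run.

If $\nu'<1$, take $\psi_b(u)=[2-|u-x(s_b)|_\infty/\eta]_0^1$.

Let $\nu'>1$. Taylor's theorem and (N3) give a vector-valued network $P_b$ of size $O(1)$ with
$$
|P_b(l/H)-x(s_b+l\delta\iota)|_\infty\le\eta,\qquad0\le l<H .
$$
The position within the run can be read from the first covariate. Put
$$
t(u)=\Big[\frac{(u-x(s_b))_1}{\delta D_b}\Big]_0^{H-1}.
$$
At $u=x(s_b+l\delta\iota)$, (16) gives $|t(u)-l|\le CM^2(H\delta)^{\nu'\wedge2}/\delta\le1/8$.

Let $\mathrm{dist}(t)$ be the distance from $t$ to the integers. On $[0,H]$ it equals half the $(1+\log_2H)$-fold iterate of the tent map $\theta\mapsto\min(2\theta,2-2\theta)$, evaluated at $t/H$. It is thus a network of size $O(1)$, as in Telgarsky (2016). Define
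$$
\hat l(u)=t(u)+\tfrac14-\mathrm{dist}\big(t(u)+\tfrac14\big).
$$
Whenever $\mathrm{dist}(t(u))\le1/4$, this is exactly the integer nearest to $t(u)$. Now set
$$
\psi_b(u)=\Big[\min\Big\{2-8\,\mathrm{dist}(t(u)),\ 2-\frac{|u-P_b(\hat l(u)/H)|_\infty}\eta\Big\}\Big]_0^1 .
$$
At a site of the run both entries of the minimum are at least one, which proves (i). If $\psi_b(u)>0$, then $\hat l(u)\in\{0,\dots,H-1\}$ and $|u-P_b(\hat l(u)/H)|_\infty<2\eta$, which proves (ii).

*Step 3: the decoder.* Fix $B>0$ and put $Y(s)=[y^*(s)]_{-B}^B$. Define
$$
f=\max_{b\text{ good}}\big\{(Y(s_b)+B)\psi_b\big\}-B,
$$
where an empty maximum is zero. Then $|f|\le B$. For large $n$, all coefficients are bounded by a power of $n$ that does not depend on $M$ or $B$. Hence $f$ has size $O(n/H)$ and belongs to $\mathcal F_{\bar N}$.

Fix $r\in(0,1)$. Say that site $i$ has a *collision* if $|x_i-x_{i'}|_\infty\le3\eta$ for some $i'$ with $|s_i-s_{i'}|>r$. For compact $Q\subset\Psi(\mathbb R^d)$, apply (4) on a slightly larger compact set to get
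$$
P(x_i\in Q,\ i\text{ has a collision})\le C_{Q,r}\,n\eta^d\to0 .
$$
Since $P(x_i\in Q)$ can be made arbitrarily close to one, the probability of a collision tends to zero uniformly in $i$.

Suppose that $i$ lies in a good run and has no collision. By (ii), every run with $\psi_b(x_i)>0$ satisfies $|s_b-s_i|\le2r$. By (i), the run containing $i$ has $\psi_b(x_i)=1$. So $f(x_i)$ lies between the minimum and the maximum of $Y$ on the ball of radius $2r$ around $s_i$. By stationarity,
$$
\limsup_nE\|f-Y\|_n^2\le4B^2\pi_M+E\sup_{|s|\le2r}|Y(s)-Y(0)|^2 .
$$
The right side tends to zero as $M\to\infty$ and $r\to0$, since $Y$ is bounded and continuous. Finally, $E\|Y-y^*\|_n^2=E|Y(0)-y^*(0)|^2\to0$ as $B\to\infty$. ∎

**Proof of Theorem 3.** Note that $\ell^C\bar N/n\to0$ for every $C$. By (12) and (14), every candidate size satisfies
$$
E\|\hat f_N^{(k)}-f_0\|_n^2\preceq N^{-2\alpha}+U_N . \tag{17}
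$$

(a) We have $\Lambda_N=(N/n)^{1-1/\kappa}\omega_n^{1/\kappa}\le N/n+\omega_n$. Take $N\asymp n^{1/(2\alpha+1)}$ in (17). Theorem 2 then gives $R^{\rm out}(\hat N)\preceq\phi_n+\omega_n$, and (3) gives the limit of $E\,\mathrm{CV}(\hat N)$.

The network $\hat f_{\hat N}^{(1)}$ is a random element of $\mathcal F_{\bar N}$. So (14) with $I=I_1$ gives $E\|\hat f_{\hat N}^{(1)}-f_0\|_n^2\to0$. This network also belongs to the class over which $\hat f_{\rm cv}$ minimizes. Therefore
$$
\|\hat f_{\rm cv}-f_0\|_n^2\le\|\hat f_{\hat N}^{(1)}-f_0\|_n^2+4\sup_{f\in\mathcal F_{\bar N}}|\langle\epsilon,f-f_0\rangle_n| .
$$
By (10), the expected supremum is $\preceq\sqrt{U_{\bar N}}+U_{\bar N}$. It tends to zero because $U_{\bar N}\le2\bar N/n+\omega_n$.

(b) Let $\Xi$ be the supremum of $|\langle e_2,f-y^*\rangle_I|$ over $f\in\mathcal F_{\bar N}$ and over $I$ equal to a fold, a training set or the full set. Given everything except $e_2$, each inner product is centered Gaussian with variance at most $\sigma^2(\ell+\|y^*\|_n)^2/n$. By (N1) and the Gaussian maximal inequality, $E\,\Xi\preceq(\bar N/n)^{1/2}$, so $E\,\Xi\to0$. For all these $f$ and $I$,
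$$
\big|\,\|y-f\|_I^2-\|e_2\|_I^2-\|f-y^*\|_I^2\,\big|\le2\Xi . \tag{18}
$$

Lemma 6 and (18) give $E\|\hat f_{\bar N}^{(k)}-y^*\|_{I_k'}^2\to0$. By (14), the same limit holds on all sites. The inequality $\mathrm{CV}(\hat N)\le\mathrm{CV}(\bar N)$ and (18) then imply
$$
E\sum_k\|\hat f_{\hat N}^{(k)}-y^*\|_{I_k}^2\to0,\qquad E\,\mathrm{CV}(\hat N)\to\sigma^2 .
$$
Applying (14) again gives $E\|\hat f_{\hat N}^{(1)}-y^*\|_n^2\to0$. Since $\|y-\hat f_{\rm cv}\|_n\le\|y-\hat f_{\hat N}^{(1)}\|_n$, (18) yields $E\|\hat f_{\rm cv}-y^*\|_n^2\to0$. Both limits for the trend risk follow from $E\|y^*-f_0\|_n^2=\gamma(0)$ and the triangle inequality.

(c) Here $\omega_n$ and $\phi_n/\omega_n$ are polynomially small. For a constant $M>0$, choose a power of two $N\asymp\ell^{-M}(n/V)^\kappa=\ell^{-M}n\omega_n$. This is a candidate size, it meets the conditions of Lemma 4, and
$$
\Lambda_N\asymp\ell^{-Ma_c}\omega_n,\qquad N/n\asymp\ell^{-M/\kappa}\Lambda_N,\qquad N^{-2\alpha}\le\phi_n .
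$$
Put $\hat g_k=\hat f_N^{(k)}-f_0$. The network $f^\sharp$ is independent of the folds, so
$$
EG_{I_k'}(\hat g_k)\ge EG_{I_k'}(f^\sharp-f_0)=(1-1/K)\,EG_n(f^\sharp-f_0)\ge c\,\ell^{-m/(2\nu)}\Lambda_N .
$$
Next we use the identity
$$
G_{I_k}-\frac{G_{I_k'}}{K-1}=\frac K{K-1}\Big(G_{I_k}-\frac{G_n}K\Big).
$$
By (15) and (17), its expected absolute value at $\hat g_k$ is at most $\ell^{C-M/(2\kappa)}\Lambda_N$, where $C$ does not depend on $M$. For a large fixed $M$ we conclude that $\omega_n\preceq EG_{I_k}(\hat g_k)$ for every $k$. Now (13), the inequality $\mathrm{CV}(\hat N)\le\mathrm{CV}(N)$ and (3) give
$$
\omega_n\preceq\gamma(0)+\sigma^2-E\,\mathrm{CV}(\hat N)\preceq\sqrt{\omega_nR^{\rm out}(\hat N)}+\frac1n .
$$
Since $n\omega_n$ grows polynomially, $\omega_n\preceq R^{\rm out}(\hat N)$. Part (a) gives the reverse bound. ∎

### 6.5 Proof of Theorem 4

Fix $k$. Let $S$ be the covariance matrix of the Gaussian vector $(z_i,\epsilon_i)_{i\in I_k\cup I_k'}$. Let $S_0$ be obtained from $S$ by setting the covariances between $I_k$ and $I_k'$ to zero.

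By Lemma 1 with $r=\delta$, the smallest eigenvalue of $S_0$ is at least $\min(c_1\delta^{2\nu},\sigma^2)\ge n^{-C}$. The entries of $S-S_0$ are at most $Ce^{-c\ell^2}$ in absolute value. Hence the Frobenius norm of $S_0^{-1/2}(S-S_0)S_0^{-1/2}$ decays faster than every power of $n$. By the Gaussian formula for the Kullback–Leibler divergence and Pinsker's inequality, so does the total variation distance between the two laws. The two variables considered next have second moments bounded by a power of $\ell$ under both laws. We may therefore compute their expectations with the fold independent of its training set, at a cost of $O(1/n)$.

Put $\hat g=\hat f_N^{(k)}-f_0$. By (10), (12) and $|I_k'|\ge cn$,
$$
E\|\hat g\|_{I_k}^2\le E\|\hat g\|_P^2+O(1/n)\preceq N^{-2\alpha}+U_N .
$$
A candidate size $N\asymp\min\{n^{1/(2\alpha+1)},V^{1/(2\alpha+a_c)}\}$ thus has $R^{\rm out}(N)\preceq\varsigma_n$.

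Under the independent law, $(\epsilon_i)_{i\in I_k}$ is independent of $(\hat g(x_i))_{i\in I_k}$. The largest eigenvalue of $\Sigma$ is at most its largest row sum, which is at most $Cn/V$. With $0/0=0$, this gives
$$
E\,\frac{\langle\epsilon,\hat g\rangle_{I_k}^2}{\|\hat g\|_{I_k}^2}\le\frac CV .
$$
Sum this bound over the $K$ folds and the $O(\ell)$ candidate sizes. By (13) and the Cauchy–Schwarz inequality, every random candidate size $\tilde N$ satisfies
$$
\big|E\,\mathrm{CV}(\tilde N)-\gamma(0)-\sigma^2-R^{\rm out}(\tilde N)\big|\le C\sqrt{\ell R^{\rm out}(\tilde N)/V}.
$$
Apply this to both sides of $E\,\mathrm{CV}(\hat N)\le E\,\mathrm{CV}(N)$. We obtain $R^{\rm out}(\hat N)\preceq\varsigma_n+1/V\preceq\varsigma_n$. The same display then gives the limit of $E\,\mathrm{CV}(\hat N)$. ∎
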